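# Learning with No Downside: Pareto Efficiency in Recurrent Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust policies for Markov decision processes often hedge by randomizing. We study when the hedge can be replaced by learning without lowering the expected reward in any scenario. Take a finite discounted model with effective horizon $H$ and a fixed but unknown transition law, a stationary baseline policy, and a compact set $U$ of laws under which every stationary policy is irreducible. We construct a policy that learns from its own single trajectory and is at least as good as the baseline under *every* law, with no slack. On $U$, its normalized value is within $O(\sqrt{\log H/H})$ of the best value attainable with the baseline's actions when the law is known. The constant depends on the model, on $U$, and on the baseline's smallest positive probability. The rate is optimal up to the factor $\sqrt{\log H}$.

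If $U$ is also an $s$-rectangular polytope of laws with a common support, one Pareto robustly optimal policy comes within such a margin of every robustly optimal policy, in all scenarios at once. We also show that the irreducibility assumption cannot simply be dropped.

## 1 Introduction

Iancu and Trichakis (2014) observed that a solution with the best worst-case performance may be dominated. Another solution may do as well in all scenarios and better in some. For static linear problems, they showed how to move to an undominated, or *Pareto robustly optimal* (PRO), solution. Their numerical studies addressed the question behind the concept: how much can be gained in ordinary scenarios while giving up nothing in any scenario?

We answer this question for recurrent Markov decision processes (MDPs) with long horizons. The transition law is unknown but fixed. For the usual rectangular uncertainty sets, stationary policies are robustly optimal, so past observations have no worst-case value. However, a robust policy that randomizes is already experimenting with several actions. It pays for information and then discards it.

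Using that information with no downside is delicate. A learning algorithm is sometimes misled by its data, and an arbitrarily small expected loss in one scenario destroys dominance. Tighter confidence levels make such losses small, but they do not remove them. The distinction is substantive: Section 5 gives a model where learning is easy, yet every exactly robustly optimal policy fails to learn.

Our contributions are as follows. Call a set of transition laws *recurrent* if every stationary policy is irreducible under each of its members.

(a) For any stationary baseline, we construct a policy that is never worse under any transition law. On a prescribed compact recurrent set, it is within $O(\sqrt{\log H/H})$ of the best policy that uses the baseline's actions (Theorem 1). No convexity or rectangularity is needed.

(b) For recurrent $s$-rectangular polytopes with a common support, we identify the largest upside compatible with robust optimality. A single PRO policy attains it in all scenarios, up to the same margin (Theorem 2).

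(c) For every discount factor and every compact recurrent set, no stationary policy is PRO unless a deterministic stationary policy is robustly optimal (Theorem 3). For $(s,a)$-rectangular polytopes, a deterministic stationary PRO policy always exists (Proposition 1).

(d) Convergence without a rate requires only that the baseline be irreducible (Corollary 1). The rate in (a) is optimal up to $\sqrt{\log H}$, and without irreducibility even convergence can fail (Propositions 2 and 3).

The constants in (a) and (b) depend on the model, the uncertainty set, and the smallest positive probability in the baseline. They can be very large. Our results establish what is attainable, and we do not claim a practical algorithm.

### 1.1 Literature review

Bertsimas et al. (2024) extended the PRO concept to two-stage linear problems. Robust MDPs with rectangular uncertainty were developed by Iyengar (2005), Nilim and El Ghaoui (2005), and Wiesemann et al. (2013). The last paper shows that $s$-rectangular sets may require randomization.

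The closest work is Abate et al. (2025), who study robustly optimal policies that are undominated *among stationary policies*. In that class, a unique robust optimum is automatically undominated. We show that this changes once policies may use their history. Wang et al. (2023) and Wang and Si (2026) also use learning against a fixed transition law. They obtain asymptotic robust optimality, or robust optimality for the average reward, and both criteria forgive a transient loss. Our guarantee is exact at the given discount factor and holds scenario by scenario.

Safe policy improvement (Petrik et al. 2016, Laroche et al. 2019) and conservative exploration (Wu et al. 2016, Garcelon et al. 2020) compare a learner with a baseline, allowing a slack or a failure probability. Exact improvement in expectation is classical for bandits (Robbins 1952, Lakshmivarahan and Thathachar 1973, Börgers et al. 2004). There, an action does not affect the situation in which the next decision is made. Along a single trajectory of an MDP, the data are correlated with the state in which they are used. This correlation is our main obstacle.

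Our learning routine uses action elimination (Even-Dar et al. 2006). The step that removes its downside draws on the counting of Markov paths (Whittle 1955), the method of types (Csiszár 1998), and the link between homogeneous polynomials and unbiased estimation (Halmos 1946). Proposition 3 is a completeness argument in the manner of Lehmann and Scheffé (1950).

### 1.2 Notation

For a discount factor $\gamma\in(0,1)$, put $H=\lceil 1/(1-\gamma)\rceil\ge2$. We write $x^N=\prod_e x_e^{N_e}$. The *mass* of a polynomial is the sum of the absolute values of its coefficients. A *cut* is a nonempty proper subset of the states. The all-ones vector is $\mathbf 1$, and $\operatorname{adj}$ denotes the adjugate.

## 2 Pareto Robustly Optimal Policies

A *model* has $n$ states, each with finitely many actions. Playing action $a$ in state $i$ produces an observed outcome $e$ from a finite set $E_{ia}$. The outcome has origin $i(e)=i$, next state $j(e)$, and reward $r_e\in[0,1]$. Let $E$ be the disjoint union of the sets $E_{ia}$.

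A *kernel* $P=(P_e)_{e\in E}$ places a probability distribution on each $E_{ia}$. The set of all kernels is $\mathcal P$. Policies may be randomized and history dependent. The value and normalized value of $\pi$ from state $s$ are

$$V_P^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t r_{e_t},\qquad v_P^\pi(s)=(1-\gamma)V_P^\pi(s).$$

We usually suppress the initial state. Given a compact set $U\subseteq\mathcal P$, a policy is *robustly optimal* if it solves

$$\underset{\pi}{\text{maximize}}\ \ \min_{P\in U}v_P^\pi. \tag{1}$$

The set $U$ is *$s$-rectangular* if it is a product over states, and *$(s,a)$-rectangular* if it is a product over state–action pairs.

**Definition 1.** *A robustly optimal policy $\pi$ is PRO if no policy $\pi'$ has $v_P^{\pi'}\ge v_P^\pi$ for all $P\in U$, with strict inequality for some $P\in U$.*

**Example 1.** In each period a manager orders from one of two suppliers. Supplier $a$ delivers with probability $p_a$, and a delivery earns one unit. Let

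$$U=\{p\in[1/4,3/4]^2:\ p_1+p_2\ge1\}.$$

The only stationary robustly optimal policy tosses a fair coin. It earns $(p_1+p_2)/2$ per period.

Now toss the coin once, and afterwards change supplier after each failure (Robbins 1952). The probability $x_t$ of using supplier 1 satisfies

$$x_{t+1}-\tfrac12=(p_1+p_2-1)(x_t-\tfrac12)+\tfrac12(p_1-p_2).$$

The extra reward $(x_t-\frac12)(p_1-p_2)$ is therefore nonnegative on $U$. At $p=(3/4,1/4)$, the long-run reward rises from $1/2$ to $5/8$. A manager who knew $p$ would earn $3/4$.

The example raises two questions. Can the entire gap be closed with no downside? Can this be done when actions also move the state?

To state the answer, fix a stationary *baseline* $\pi^0$. A pair $(i,a)$ is *supported* if $\pi^0(a|i)>0$. Let $V_P^\star$ and $v_P^\star$ be the optimal values under $P$ among policies that play only supported pairs.

**Definition 2.** *A set $U\subseteq\mathcal P$ is recurrent if every deterministic stationary policy induces an irreducible chain under every $P\in U$.*

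We will use one standard identity. For a function $W$ on the states, put $\mathcal T_PW(i,a)=\sum_{e\in E_{ia}}P_e\big(r_e+\gamma W(j(e))\big)$. Telescoping gives

$$V_P^\pi(s)-W(s)=\mathbb E\sum_{t\ge0}\gamma^t\big(\mathcal T_PW(i_t,a_t)-W(i_t)\big). \tag{2}$$

Define the *advantage* and the *gap* of a supported pair by

$$A_P(i,a)=\mathcal T_PV_P^{\pi^0}(i,a)-V_P^{\pi^0}(i),\qquad \Delta_P(i,a)=V_P^\star(i)-\mathcal T_PV_P^\star(i,a)\ge0.$$

Then $\sum_a\pi^0(a|i)A_P(i,a)=0$. By (2), a policy that plays only supported pairs satisfies

$$V_P^\pi-V_P^{\pi^0}=\mathbb E\sum_t\gamma^tA_P(i_t,a_t),\qquad V_P^\star-V_P^\pi=\mathbb E\sum_t\gamma^t\Delta_P(i_t,a_t). \tag{3}$$

## 3 Finding Policies with No Downside

**Theorem 1.** *Fix a model, a compact recurrent set $U$, and $\alpha\in(0,1]$. There is a constant $C$ with the following property. For every $\gamma\in(0,1)$ and every stationary $\pi^0$ whose positive probabilities are at least $\alpha$, some policy $\pi$ satisfies, from every initial state,*

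$$v_P^\pi\ge v_P^{\pi^0}\qquad\text{for all }P\in\mathcal P, \tag{4a}$$

$$v_P^\pi\ge v_P^\star-C\sqrt{\frac{\log H}{H}}\qquad\text{for all }P\in U. \tag{4b}$$

The proof has three parts. Section 3.1 builds a learner that achieves the rate but may have a small downside. Section 3.2 shows that certain polynomial corrections can be realized exactly by perturbing a single action. Section 3.3 finds a correction of this kind that cancels the downside.

Throughout this section we delete the unsupported actions and project $U$ accordingly. There are finitely many possible supports, so constants remain uniform. The letters $c,C$ denote positive constants that depend only on the model, $U$ and $\alpha$, and may change between occurrences. For bounded $H$, Theorem 1 holds with $\pi=\pi^0$. We therefore take $H$ sufficiently large unless stated otherwise. For $e\in E_{ia}$, write $\pi^0_e=\pi^0(a|i)$.

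A *routine* is a rule of play that starts in a given state and stops after a bounded, possibly random, number $\tau\ge1$ of steps. Its *gain* is

$$\mathbb E\sum_{t<\tau}\gamma^tA_P(i_t,a_t).$$

Steps played according to $\pi^0$ contribute zero to the gain.

### 3.1 A Learning Routine

We first record the consequences of recurrence. There is $\beta>0$ such that, under any policy and any $P\in U$, any specified state is reached within $n-1$ steps with probability at least $\beta$.

To see this, start from the target state and repeatedly add each state all of whose actions can enter the current set. If this process stalled before including all states, some deterministic stationary policy would be reducible. The minimal reaching probability is thus positive. It is a minimum of finitely many polynomials in $P$, so compactness gives $\beta$.

Expected hitting times are consequently at most $D=n/\beta$. For $P\in U$ and a stationary policy $\theta$, we obtain three facts.

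- **(R1)** For any rewards in $[0,1]$, the values of $\theta$ at two states differ by at most $D$. Indeed, $V(i)-V(j)=\mathbb E_i\sum_{t<\tau_j}\gamma^t(r_{e_t}-(1-\gamma)V(j))$, where $\tau_j$ is the hitting time of $j$.
- **(R2)** Every state $j$ has $(1-\gamma)\sum_t\gamma^t\Pr(i_t=j)\ge\beta/(2n)$. This follows by splitting time into windows of length $n$.
- **(R3)** If $P'$ differs from $P$ by at most $\epsilon$ on each outcome of the actions used by $\theta$, then $|v_P^\theta-v_{P'}^\theta|\le C\epsilon$. This follows from (R1) and from (2) under $P'$, with $W=V_P^\theta$.

Let $R=R(P)$ be the largest gap. By (R1), $R\le1+D$ on $U$.

Fix an integer $B\ge2n$ with $B\alpha\beta/(4n)\ge D+1$. A *block* consists of $B$ steps. The gain from playing $\theta$ for one block, starting at $i$, is

$$\Gamma_{\theta i}(P)=\sum_{k,b}o_{\theta i}^{kb}(P)\,A_P(k,b). \tag{5}$$

Here $o_{\theta i}^{kb}$ is the expected discounted number of plays of $(k,b)$. We regard it as the polynomial obtained by summing over walks from $i$ to $k$ of length less than $B$. Its coefficients are nonnegative.

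**Lemma 1.**

*(a) For $P\in U$, $\ \Gamma_{\theta i}(P)\ge R-B\max\{\Delta_P(k,b):\theta(b|k)>0\}$.*

*(b) For every $\gamma$, there are polynomials $\delta$ and $\hat A_{kb}$, with degree and mass at most $C$, such that $\delta(P)>0$ and $\hat A_{kb}(P)=\delta(P)A_P(k,b)$ on $\mathcal P$. Moreover, $\delta\ge c$ on $U$.*

*Proof of Lemma 1.* (a) Let $w=V_P^\star-V_P^{\pi^0}$. By (3), $w$ is the value of $\pi^0$ for the rewards $\Delta_P\in[0,R]$. By (R1), its entries differ by at most $DR$. By (R2), $(1-\gamma)w\ge\alpha\beta R/(2n)$. Telescoping gives

$$\Gamma_{\theta i}=w(i)-\gamma^B\,\mathbb E\,w(i_B)-\mathbb E\sum_{t<B}\gamma^t\Delta_P(i_t,a_t).$$

The first two terms total at least $(1-\gamma^B)w(i)-DR$. Since $1-\gamma^B\ge(1-\gamma)B/2$ for large $H$, this is at least $R$.

(b) Let $P^0$ be the transition matrix of $\pi^0$. Let $J$ be $I-\gamma P^0$ with its first column replaced by $\mathbf 1$, and put $\delta=\det J$. Adding columns shows that $\delta=\det(I-\gamma P^0)/(1-\gamma)>0$ on $\mathcal P$.

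Suppose $W=(I-\gamma P^0)^{-1}\rho$, and put $h=W-W(1)\mathbf 1$. Then

$$J\,\big((1-\gamma)W(1),h(2),\dots,h(n)\big)^T=\rho.$$

For $W=V_P^{\pi^0}$ we have $A_P(k,b)=\mathcal T_Ph(k,b)-h(k)-(1-\gamma)W(1)$. Cramer's rule now gives $\hat A_{kb}$. Taking $\rho$ to be a unit vector and using (R1) bounds the entries of $J^{-1}$ on $U$. Hence $\delta\ge c$ there. □

Define

$$g_{\theta i}=c_0\sum_{k,b}o_{\theta i}^{kb}\hat A_{kb},$$

with the constant $c_0>0$ small enough that the mass is at most 1. This polynomial has bounded degree. On all of $\mathcal P$, it has the same sign as $\Gamma_{\theta i}$. Put

$$K=6|E|+6,\qquad \ell=K\log H,\qquad \kappa=\beta^2/(4B).$$

**The learner.** The routine runs for $T\le H$ steps, where $T$ is a multiple of $B$ chosen later.

At time $t$, let $\mathcal C_t$ consist of all $P'\in\mathcal P$ with the following property. For every pair $(i,a)$, every $e\in E_{ia}$, and every $m\ge1$ up to the number of plays of that pair so far, $P'_e$ is within $\sqrt{\ell/m}$ of the frequency of $e$ in the first $m$ plays. These sets decrease with $t$. By Hoeffding's inequality, for *every* $P\in\mathcal P$,

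$$\Pr\nolimits_P(P\notin\mathcal C_t\text{ for some }t\le T)\le2|E|He^{-2\ell}\le H^{-K}. \tag{6}$$

A pair is *live* at time $t$ if its gap is zero under some $P'\in\mathcal C_t\cap U$. When this set is nonempty, let $\theta_t$ be $\pi^0$ conditioned on the live actions.

A block starting at time $t$ in state $i$ is *active* if $t\ge\ell$, the set $\mathcal C_t\cap U$ is nonempty, and two tests pass:

- **(T1)** $g_{\theta_ti}(P')\ge\sqrt{\ell/t}$ for every $P'\in\mathcal C_t$.
- **(T2)** For every cut, at least $\kappa t$ of the first $t$ outcomes leave that cut.

The learner plays $\theta_t$ in an active block. It plays $\pi^0$ in the other blocks, which we call *passive*. Test (T2) is not needed for learning, but it makes the exact correction possible.

**Lemma 2.** *For $P\in U$, the learner satisfies $\mathbb E\sum_{t<T}\Delta_P(i_t,a_t)\le C\sqrt{H\ell}$.*

*Proof of Lemma 2.* Given the past, a block leaves any specified cut with probability at least $\beta^2$. It plays any specified pair in the support of its policy with probability at least $\alpha\beta$.

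For adapted indicators $X_m$ with conditional means $\mu_m$, the process $\exp\sum_m(\mu_m/2-X_m)$ is a supermartingale. Thus, with probability at least $1-e^{-\ell}$, all partial sums satisfy $\sum X_m\ge\frac12\sum\mu_m-\ell$. Apply this to each cut and each pair, and intersect with the event that $P\in\mathcal C_t$ throughout. The complementary event contributes at most $C$ to the expectation, so we work on the good event.

For $t\ge C\ell$, test (T2) passes. A pair that is live at time $t$ was in the support of every earlier block, so it has been played at least $ct$ times.

Let $(i,a)$ be live, with witness $P'$. Choose deterministic stationary policies $\sigma$ and $\sigma'$ that are optimal under $P$ and $P'$, with $\sigma'(i)=a$. Both use only live pairs. By (R3),

$$v_P^\star-v_P^{\sigma'}\le v_{P'}^{\sigma}-v_{P'}^{\sigma'}+C\sqrt{\ell/t}\le C\sqrt{\ell/t}.$$

By (3) and (R2), it follows that

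$$\Delta_P(i,a)\le C\sqrt{\ell/t}\quad\text{for all live pairs.} \tag{7}$$

Since gaps are bounded, (7) also holds for smaller $t\ge1$ after enlarging $C$. Active blocks therefore contribute at most $C\sqrt{H\ell}$.

For passive blocks we may assume $R>0$. Suppose that $m\ge C_1\ell/R^2$ of them have been completed before time $t$, where $C_1$ is a large constant. Then $t\ge m$, and every pair has been played at least $cm$ times. So every $P'\in\mathcal C_t$ is within $C\sqrt{\ell/m}$ of $P$. Lemma 1 and (7) give

$$g_{\theta_ti}(P')\ge cR-C\sqrt{\ell/m}\ge\sqrt{\ell/t}.$$

Also $t\ge C_1\ell/(1+D)^2$, so the block is active. Hence there are at most $C_1\ell/R^2+1$ passive blocks. They contribute at most $\min\{RH,\ C\ell/R+C\}\le C\sqrt{H\ell}$. □

### 3.2 Routines with a Prescribed Gain

Fix a starting state $s$. Call $x^N$ a *walk monomial to $k$* if $N$ counts the outcomes of some walk from $s$ to $k$. Define

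$$\mathcal D=\Big\{x\in\mathbb C^E:\ \sum_{e:\,i(e)=i}\pi^0_e|x_e|\le1/\gamma\ \text{ for all }i\Big\}.$$

**Lemma 3.** *Let $\gamma\in(0,1)$ be arbitrary. For each pair $(k,b)$, let $f_{kb}$ be a real combination of walk monomials to $k$, of degree less than $m$. Suppose that*

$$|f_{kb}|\le\frac{\alpha}{2|E|}\,m^{-2|E|-1}\quad\text{on }\mathcal D.$$

*Then some routine has gain exactly $\sum_{k,b}f_{kb}(P)A_P(k,b)$ for every $P\in\mathcal P$.*

*Proof of Lemma 3.* Let $N$ count the outcomes of a walk from $s$ of length $t<m$. Let $\nu(N)$ be the number of walks from $s$ with these counts, and put $N_i=\sum_{e:\,i(e)=i}N_e$. We claim that

$$\nu(N)\prod_{e:\,N_e>0}\big(N_e/N_{i(e)}\big)^{N_e}\ge m^{-2|E|}. \tag{8}$$

Take one such walk, ending at $k$, and list the successive exits from each state. Permute each list arbitrarily, keeping its last entry fixed. Follow the new lists from $s$. By the degree counts, the walk can stop only at $k$, after using every outcome that enters $k$.

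If some state had an unused exit, its last exit would be unused. The next state along that exit would then differ from $k$ and would also have an unused exit. But successive last exits lead to $k$, which is a contradiction. So every such permutation gives a walk with counts $N$, and

$$\nu(N)\ge\prod_{i:\,N_i>0}\frac1{N_i}\cdot\frac{N_i!}{\prod_{e:\,i(e)=i}N_e!}.$$

A count vector is a mode of the multinomial law with its own frequencies. Its probability is therefore at least $m^{-d_i}$, where $d_i$ is the number of outcomes with origin $i$. Since $n\le|E|$, this proves (8).

Let $f_{kb,N}$ be the coefficient of $x^N$ in $f_{kb}$, and set

$$\varphi_b(N)=\frac{m\,f_{kb,N}}{\nu(N)\,\gamma^t\prod_e(\pi^0_e)^{N_e}}.$$

The polydisc with radii $N_e/(\gamma\pi^0_eN_{i(e)})$, taken as zero when $N_e=0$, lies in $\mathcal D$. Cauchy's coefficient estimate and (8) give $|\varphi_b(N)|\le\alpha/(2|E|)$.

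The routine draws $t$ uniformly from $\{0,\dots,m-1\}$ and plays $\pi^0$ for $t$ steps. If it has then observed counts $N$ and is in state $k$, it plays one final action $b$ with probability

$$\pi^0(b|k)\Big(1-\sum_{b'}\varphi_{b'}(N)\Big)+\varphi_b(N).$$

These numbers are nonnegative and sum to one. Only the final step contributes to the gain, which equals

$$\sum_N\frac1m\,\nu(N)\,\gamma^t\prod_e(\pi^0_eP_e)^{N_e}\sum_b\varphi_b(N)A_P(k,b)=\sum_{k,b}f_{kb}(P)A_P(k,b).\qquad\square$$

The corrections we need are not made of walk monomials. We convert them by attaching a return path to each outcome.

A monomial has *type $(j,k)$* if its exits minus its entries at each state $i$ equal $1_{\{i=j\}}-1_{\{i=k\}}$. It is *balanced* if these differences all vanish. It is *spanning* if it contains an outcome leaving every cut. By Euler's theorem, a spanning monomial of type $(s,k)$ is a walk monomial to $k$.

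Let $M(x)$ be the matrix with entries $M_{ij}=\sum_{e:\,i(e)=i,\ j(e)=j}\pi^0_ex_e$. Delete row and column $k$ to obtain $Q_k$. Let $\xi_k$ be column $k$ without its $k$th entry. Define

$$F_k=Y_{kk}=\det(I-Q_k^H),\qquad (Y_{jk})_{j\ne k}=\operatorname{adj}(I-Q_k^H)\,(I+Q_k+\dots+Q_k^{H-1})\,\xi_k.$$

When $n=1$, put $F_1=Y_{11}=1$. Call $x$ *$\eta$-connected* if every cut is left by some outcome with $|x_e|\ge\eta$.

**Lemma 4.**

*(a) For every $\gamma$, the monomials of $Y_{jk}$ have type $(j,k)$ and degree at most $nH$. On $\mathcal P$ we have $Y_{jk}=F_k\ge0$, with strict inequality where $\pi^0$ is irreducible.*

*(b) If $\gamma\ge1/2$, then $|Y_{jk}|\le C$ on $\mathcal D$.*

*(c) Fix $\eta\in(0,1]$ and put $\zeta=(\alpha\eta/2)^n$. If $H$ is large in terms of $\eta$, every $\eta$-connected $x\in\mathcal D$ satisfies*

$$|F_k-1|\le Ce^{-\zeta H/n},\qquad |Y_{jk}|\le1+C_\eta/H.$$

*Proof of Lemma 4.* (a) The substitution $x_e\mapsto x_e\lambda_{j(e)}/\lambda_{i(e)}$ conjugates $M$ by a diagonal matrix. It multiplies $Y_{jk}$ by $\lambda_k/\lambda_j$, which identifies the type. The degree bound is immediate.

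On $\mathcal P$ we have $\xi_k=(I-Q_k)\mathbf 1$, so $Y_{jk}=F_k$. The real matrix $Q_k^H$ has spectral radius at most 1, so $F_k\ge0$. Under irreducibility the radius is less than 1, so $F_k>0$.

(b) On $\mathcal D$, the matrix $\gamma M(|x|)$ is substochastic. Let $\tau$ be the hitting time of $k$ in the corresponding killed chain. Since $\gamma^{-H}\le8$, we have $\|Q_k^H\|_\infty\le8$. Each entry of $\sum_{t<H}Q_k^t\xi_k$ has modulus at most $\gamma^{-H}\Pr(\tau\le H)\le8$.

(c) From any state, the killed chain now reaches $k$ within $n$ steps with probability at least $\zeta$. Hence

$$\|Q_k^t\|_\infty\le\gamma^{-t}(1-\zeta)^{\lfloor t/n\rfloor}.$$

This gives the bound on $F_k$. For large $H$ it also gives $(Y_{jk})_{j\ne k}=F_k\sum_{t\ge0}Q_k^t\xi_k$. Each entry of the sum has modulus at most

$$\mathbb E[\gamma^{-\tau};\tau<\infty]\le1+(\gamma^{-1}-1)\sum_{t\ge0}\gamma^{-t}(1-\zeta)^{\lfloor t/n\rfloor}\le1+C_\eta/H.\qquad\square$$

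**Lifting.** Let $u$ be a polynomial whose monomials are all spanning. Choose positive integers $\Lambda_{ia}\ge\deg u$. Multiply each monomial by powers of the sums $\sum_{e\in E_{ia}}x_e$, so that it has degree exactly $\Lambda_{ia}$ in the variables of each $E_{ia}$. The resulting polynomial $\tilde u$ equals $u$ on $\mathcal P$. Put

$$z_e=x_e\,Y_{j(e),i(e)}(x),\qquad L_ku=\tilde u(z)\,Y_{sk}\prod_{i\ne k}F_i,\qquad \Phi=\prod_iF_i^{\,1+\sum_a\Lambda_{ia}}.$$

Each $z_e$ is balanced and divisible by $x_e$. So $L_ku$ consists of walk monomials to $k$. By Lemma 4(a),

$$L_ku=\Phi u\quad\text{and}\quad\Phi\ge0\qquad\text{on }\mathcal P. \tag{9}$$

### 3.3 Removing the Downside

*Proof of Theorem 1.* Fix a starting state $s$. We proceed in five steps.

**1. A nonnegative target.** Let $q_{t\theta i}(P)$ be the probability that the learner starts an active block at time $t$, in state $i$, with policy $\theta$. There are at most $CH$ such triples, all with $t\ge\ell$.

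Summing over histories expresses $q_{t\theta i}$ as a polynomial with nonnegative coefficients and mass at most $|E|^t$. Its monomials have degree $t$ and type $(s,i)$. By (T2), each has at least $\kappa t$ factors leaving every cut. The learner's gain is

$$G=\sum_{t,\theta,i}\gamma^tq_{t\theta i}\Gamma_{\theta i}.$$

Fix a triple and drop its indices. On $\mathcal P$, the functions $(1\pm g)/2$ agree with polynomials $g_\pm$ that have nonnegative coefficients, bounded degree and bounded mass. To obtain them, use that $g$ has mass at most 1, together with

$$1-x_{e_1}\cdots x_{e_d}=\sum_{l=1}^d x_{e_1}\cdots x_{e_{l-1}}(1-x_{e_l}).$$

Then replace each $1-x_e$ by the sum of the other variables of the same pair.

Define

$$\psi=\sum_{l=0}^{t}\binom{2t+1}{l}g_+^{\,l}\,g_-^{\,2t+1-l}.$$

On $\mathcal P$, this is the probability that $2t+1$ independent signs with mean $g$ have a negative sum. Thus $1-2\psi$ has the sign of $g$, and hence of $\Gamma$.

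If $g(P)\ge\sqrt{\ell/t}$, Hoeffding's inequality gives $\psi(P)\le H^{-K}$. Otherwise, (T1) can pass only when $P\notin\mathcal C_t$, and (6) gives $q(P)\le H^{-K}$. Therefore

$$0\le q\psi\le H^{-K}\quad\text{on all of }\mathcal P. \tag{10}$$

For each $(k,b)$, let $u^{kb}=q\psi o^{kb}$. Its coefficients are nonnegative, its monomials are spanning, and its degree is at most $C_2t$ for a constant $C_2$. Lift it with

$$\Lambda=C_2t/\alpha,\qquad \Lambda_{ia}=\lceil\pi^0(a|i)\Lambda\rceil.$$

The factor $\Phi=\Phi_t$ does not depend on $(k,b)$. Our target gain is

$$G^+=\sum_{t,\theta,i}\gamma^t\,\Phi_t\,q_{t\theta i}\,(1-2\psi_{t\theta i})\,\Gamma_{\theta i}.$$

Every term is nonnegative on $\mathcal P$.

**2. The correction.** For each triple, set

$$f^{kb}=(\Phi-1)\,q\,o^{kb}-2L_ku^{kb}. \tag{11}$$

This polynomial consists of walk monomials to $k$ and has degree at most $CH^2$. By (5) and (9),

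$$G^+-G=\sum_{k,b}\Big(\sum_{t,\theta,i}\gamma^tf_{t\theta i}^{kb}(P)\Big)A_P(k,b)\quad\text{on }\mathcal P. \tag{12}$$

We next choose $T$ so that

$$|f^{kb}|\le CH^{-K}\quad\text{on }\mathcal D. \tag{13}$$

**3. Points that are not $\eta$-connected.** On $\mathcal D$ we have $|x_e|\le2/\alpha$. Lemma 4(b) gives $|z_e|\le C|x_e|$ and $|\Phi|\le C^t$. The polynomials $qo^{kb}$ and $\tilde u^{kb}$ have degree at most $Ct$ and mass at most $C^t$. Each of their monomials has at least $\kappa t$ factors leaving every cut.

Hence there is a constant $C_3\ge e$, independent of $\eta$ and $T$, with two properties. First, $|qo^{kb}|\le C_3^t$ on $\mathcal D$. Second, for any $\eta\in(0,1]$,

$$|f^{kb}(x)|\le C_3^t\,\eta^{\kappa t}\quad\text{if }x\in\mathcal D\text{ is not }\eta\text{-connected.}$$

Fix $\eta=(eC_3)^{-1/\kappa}$. The last bound is then $e^{-t}\le H^{-K}$. From now on, $\eta$ and $\zeta$ are constants. Let $T$ be the largest multiple of $B$ that does not exceed $\zeta H/(2n\log C_3)$. Thus $cH\le T\le H$.

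**4. Points that are $\eta$-connected.** By Lemma 4(c), the first term of (11) has modulus at most

$$CHe^{-\zeta H/n}\,C_3^T\le CHe^{-\zeta H/(2n)}\le H^{-K}.$$

For the second term, put $\rho_{ia}=\sum_{e\in E_{ia}}|z_e|$. Choose $P'\in\mathcal P$ with $|z_e|=\rho_{ia}P'_e$ for $e\in E_{ia}$. Nonnegativity of the coefficients, homogeneity and (10) give

$$|\tilde u^{kb}(z)|\le u^{kb}(P')\prod_{i,a}\rho_{ia}^{\Lambda_{ia}}\le BH^{-K}\prod_{i,a}\rho_{ia}^{\Lambda_{ia}}.$$

By Lemma 4(c) and the definition of $\mathcal D$, we have $\sum_a\pi^0(a|i)\rho_{ia}\le1+C/H$. The weighted arithmetic–geometric mean inequality yields

$$\prod_a\rho_{ia}^{\pi^0(a|i)\Lambda}\le(1+C/H)^{\Lambda}\le C.$$

Rounding the exponents up costs another constant factor, since $\rho_{ia}\le C$. The remaining factors in $L_ku^{kb}$ are bounded. This proves (13).

**5. The policy.** Put $f_{kb}=(H-1)\sum_{t,\theta,i}\gamma^tf_{t\theta i}^{kb}$. Its degree is less than $H^3$, and on $\mathcal D$ its modulus is at most

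$$CH^{2-K}=CH^{-6|E|-4}.$$

For large $H$, Lemma 3 applies with $m=H^3$. By (12), it supplies a *correcting routine* with gain exactly $(H-1)(G^+-G)$.

The policy $\pi$ runs in phases. Each phase forgets the past and starts from the current state. It runs the learner with probability $1-1/H$ and the correcting routine with probability $1/H$. The gain of a phase is

$$\Big(1-\frac1H\Big)G+\frac{H-1}{H}(G^+-G)=\Big(1-\frac1H\Big)G^+\ge0$$

for every kernel and every starting state. Summing over phases in (3) proves (4a).

For $P\in U$, let $Z=\max_s\big(V_P^\star(s)-V_P^\pi(s)\big)$. Condition on the first phase. If it is a correcting phase, bound the entire discounted sum of gaps by $RH$. Otherwise use Lemma 2. This gives

$$Z\le C\sqrt{H\ell}+\gamma^TZ+R.$$

Since $\gamma^T\le e^{-T/H}\le e^{-c}$, we obtain $Z\le C\sqrt{H\ell}$. Multiplying by $1-\gamma\le2/H$ proves (4b). □

## 4 The Set of PRO Policies

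### 4.1 The Largest Possible Upside

A policy that is never worse than a robustly optimal baseline is itself robustly optimal. For polyhedral rectangular sets, a suitable baseline makes the benchmark $v^\star$ an upper bound as well.

**Theorem 2.** *Let $U$ be a recurrent $s$-rectangular polytope with $P_e>0$ for all $P\in U$ and $e\in E$. For every $\gamma$, there is a stationary robustly optimal baseline $\pi^0$ with the following properties.*

*(a) Every robustly optimal policy $\pi'$ satisfies $v_P^{\pi'}\le v_P^\star$ for all $P\in U$.*

*(b) Some PRO policy $\pi$ satisfies*

$$v_P^\pi\ge\max\Big\{v_P^{\pi^0},\ v_P^\star-C\sqrt{\log H/H}\Big\}\quad\text{for all }P\in U.$$

*Here $C$ depends only on the model, on $U$, and on a lower bound for the positive probabilities of $\pi^0$.*

*Proof of Theorem 2.* Write $U=\prod_iU_i$. Let $W$ be the fixed point of the robust Bellman contraction,

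$$W(i)=\max_{\theta(\cdot|i)}\ \min_{P_i\in U_i}\ \sum_a\theta(a|i)\,\mathcal T_PW(i,a).$$

At each state this is a matrix game between the actions and the vertices of $U_i$. A solvable linear program has a strictly complementary pair of primal and dual solutions (Goldman and Tucker 1956). So there are optimal strategies $\pi^0(\cdot|i)$ and $P_i^*\in U_i$ such that $\mathcal T_{P^*}W(i,a)\le W(i)$, with equality exactly when $\pi^0(a|i)>0$.

By (2), $V_P^{\pi^0}\ge W$ on $U$, while $V_{P^*}^{\pi'}\le W$ for every policy $\pi'$. Hence $\pi^0$ is robustly optimal. Every robustly optimal $\pi'$ attains equality at $P^*$ from the initial state, so it almost surely plays only supported pairs under $P^*$. All entries of $P^*$ are positive, so the same holds under every kernel. This proves (a).

For (b), let $\hat\pi$ be the policy from Theorem 1. Policies form a compact product of simplices, and $v_P^\pi$ is jointly continuous in $(\pi,P)$. Among policies that are at least as good as $\hat\pi$ throughout $U$, maximize the integral of $v_P^\pi$ against a probability measure with support $U$. A maximizer is robustly optimal. A policy dominating it would have a larger integral, so it is PRO. □

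The baseline may vary with $\gamma$. If its positive probabilities stay bounded away from zero, the trade-offs between scenarios vanish as $\gamma\to1$. One PRO policy is then nearly best in all scenarios. In Example 1, it earns $\max(p_1,p_2)-o(1)$ and never less than $(p_1+p_2)/2$.

Theorem 2 also applies to repeated play of the problem $\max_{x\in X}\min_{p\in U}p^Tx$ of Iancu and Trichakis (2014). Scale the payoffs into $(0,1)$. Take one state whose actions are the vertices of $X$, and let vertex $x$ yield a Bernoulli reward with mean $p^Tx$. The supported actions are the vertices of the smallest face of $X$ that contains the robustly optimal set $X^{\mathrm{RO}}$. The benchmark is the maximum of $p^Tx$ over this whole face, which can be large even when $X^{\mathrm{RO}}$ is a single point.

### 4.2 Stationary Policies

The inefficiency of randomization does not require a long horizon.

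**Theorem 3.** *For every $\gamma\in(0,1)$ and every stationary $\pi^0$, some policy $\pi$ satisfies $v_P^\pi\ge v_P^{\pi^0}$ on $\mathcal P$. The inequality is strict at every $P$ for which $\pi^0$ is irreducible and $v_P^{\pi^0}<v_P^\star$.*

*Consequently, if $U$ is compact and recurrent and no deterministic stationary policy is robustly optimal, then no stationary policy is PRO.*

*Proof of Theorem 3.* Delete the unsupported actions. Let $\omega$ be the sum of all square-free spanning monomials. It is nonnegative on $\mathcal P$ and positive where $\pi^0$ is irreducible. The polynomials $\delta$ and $\hat A_{kb}$ of Lemma 1(b) were constructed without reference to $U$.

Lift the polynomials $\omega\hat A_{kb}$ using common degrees $\Lambda_{ia}$. Since $\mathcal D$ is compact, Lemma 3 applies to $\epsilon L_k(\omega\hat A_{kb})$ for small $\epsilon>0$. Run the resulting routine once and then follow $\pi^0$. By (3) and (9),

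$$V_P^\pi-V_P^{\pi^0}=\epsilon\,\Phi(P)\,\omega(P)\,\delta(P)\sum_{k,b}A_P(k,b)^2.$$

If $v_P^{\pi^0}<v_P^\star$, some advantage is nonzero. This proves the first claim.

If a stationary $\pi^0$ is PRO for a recurrent $U$, it follows that $v_P^{\pi^0}=v_P^\star$ on $U$. By irreducibility and (3), all supported gaps vanish on $U$. Any deterministic selection from the support then has the same values, and so is robustly optimal. □

The hypothesis of the second claim survives small perturbations of $U$ and of the rewards. Recurrence is an open condition, and the rest consists of finitely many strict inequalities. The inefficiency is therefore not an artifact of degenerate data. The situation is different when uncertainty is not coupled across actions.

**Proposition 1.** *If $U$ is an $(s,a)$-rectangular polytope, then for every $\gamma$ some deterministic stationary policy is PRO.*

*Proof of Proposition 1.* For each deterministic stationary $\sigma$ and each pair $(i,a)$, put $A_P^\sigma(i,a)=\mathcal T_PV_P^\sigma(i,a)-V_P^\sigma(i)$. These are finitely many rational functions of $P$. Let $\mathcal Z$ be the union of the zero sets of those that do not vanish identically on $U$. This set is null in $U$.

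Choose $\bar P$ in the relative interior of $U$ such that no vertex of any set $U_m=(1-1/m)U+\bar P/m$, $m\ge2$, lies in $\mathcal Z$. The robust Bellman equation for $U_m$ gives a deterministic stationary robustly optimal policy that is also optimal under some vertex $P_m$ of $U_m$. One policy $\sigma$ occurs for infinitely many $m$. By continuity, $\sigma$ is robustly optimal for $U$.

Fix such an $m$, and suppose $\pi$ is at least as good as $\sigma$ on $U$. Since $A_{P_m}^\sigma\le0$, identity (2) shows that, under $P_m$, the policy $\pi$ plays only pairs with $A_{P_m}^\sigma=0$. It plays only these pairs under every $P\in U$, because $P_m$ is relatively interior and so has maximal support. As $P_m\notin\mathcal Z$, their advantages vanish throughout $U$. Hence $\pi$ and $\sigma$ have equal values on $U$. □

## 5 Generalizations and Limits

### 5.1 Irreducible Baselines

If no rate is required, recurrence can be weakened, and no uncertainty set has to be specified.

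**Corollary 1.** *Fix a stationary $\pi^0$, and let $\mathcal P^0$ be the set of kernels under which it is irreducible. There are policies $\pi_\gamma$ with $v_P^{\pi_\gamma}\ge v_P^{\pi^0}$ on $\mathcal P$, such that $v_P^\star-v_P^{\pi_\gamma}\to0$ as $\gamma\to1$, uniformly on compact subsets of $\mathcal P^0$.*

*Proof of Corollary 1.* Fix a compact $U\subseteq\mathcal P^0$ and $\epsilon\in(0,1)$. Consider an auxiliary model in which choosing a supported action executes it with probability $1-\epsilon$, and otherwise executes a draw from $\pi^0$. The image of $U$ is compact and recurrent in this model. The behavior of $\pi^0$ is unchanged, and every auxiliary policy can be implemented in the original model.

Let $D_U$ bound the expected hitting times of $\pi^0$ on $U$. Following $\pi^0$ until state $j$ is reached shows that $V_P^\star(i)\ge V_P^\star(j)-D_U$. So all gaps are at most $1+D_U$. By (3), the auxiliary optimum is at least $v_P^\star-\epsilon(1+D_U)$.

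Theorem 1 now gives a policy with no downside whose shortfall on $U$ is at most

$$\epsilon(1+D_U)+C_{U,\epsilon}\sqrt{\log H/H}.$$

Exhaust the relatively open set $\mathcal P^0$ by compact sets $U_m$, and choose $\epsilon_m(1+D_{U_m})<1/m$. Let $m$ grow sufficiently slowly as $\gamma\to1$. □

### 5.2 Lower Bounds

**Proposition 2.** *In Example 1, every policy has $v_P^\star-v_P^\pi\ge1/(32\sqrt H)$ for some $P\in U$.*

*Proof of Proposition 2.* Use the standard two-point argument with $p=(\frac12\pm\epsilon,\frac12\mp\epsilon)$ and $\epsilon=1/(8\sqrt H)$. The laws of the first $H$ outcomes have relative entropy at most $16\epsilon^2H=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. At each time $t<H$, the two probabilities of using the worse supplier thus sum to at least $1/2$. The two shortfalls sum to at least $\epsilon(1-\gamma^H)\ge\epsilon/2$. □

The final result shows that the mere possibility of an irreversible event can prevent learning, even in a scenario where the event never occurs.

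**Example 2.** A system starts in a working state with two actions. Each action has three outcomes: stay and earn 1, stay and earn 0, or shut down. Shutdown earns $1/2$ in the current period and in every later one. The outcome probabilities are

$$\big(\tfrac{x_1}2+d,\ \tfrac{x_1}2-d,\ 1-x_1\big)\ \text{ for action 1},\qquad \big(\tfrac{x_2}2-d,\ \tfrac{x_2}2+d,\ 1-x_2\big)\ \text{ for action 2}.$$

Let $U$ be given by $x\in[1/2,1]^2$ and $|d|\le1/32$. This is an $s$-rectangular polytope, but it is not recurrent. Let $\pi^0$ be uniform.

**Proposition 3.** *In Example 2, $\pi^0$ is robustly optimal. At the kernel $x=(1,1)$, $d=1/32$, every family of robustly optimal policies $\pi_\gamma$ satisfies*

$$\liminf_{\gamma\to1}\big(v_P^\star-v_P^{\pi_\gamma}\big)\ge1/64.$$

*Proof of Proposition 3.* Let $n_a$ be the expected discounted number of plays of action $a$. Then

$$v_P^\pi=\tfrac12+(1-\gamma)\,d\,(n_1-n_2).$$

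So the robust value is $1/2$, and $\pi^0$ attains it. Every robustly optimal policy has $d(n_1-n_2)\ge0$ on $U$. By continuity, $n_1=n_2$ whenever $d=0$.

At $d=0$ we have

$$n_a=\sum_{k_1,k_2\ge0}\gamma^{k_1+k_2}\,y_a(k_1,k_2)\,x_1^{k_1}x_2^{k_2}.$$

Here $y_a(k_1,k_2)$ is the probability, under $x=(1,1)$ and $d=0$, that the first $k_1+k_2$ actions have counts $(k_1,k_2)$ and the next action is $a$. The two power series agree on an open set, so $y_1=y_2$. By induction, the number $k_2(t)$ of plays of action 2 in the first $t$ steps is binomial$(t,1/2)$ under that kernel. In particular, $\Pr(k_2(t)\le t/4)\le e^{-t/8}$.

Changing $d$ to $1/32$ multiplies the probability of each history of length $t$ by at most $(17/16)^t\le e^{t/16}$. Under the new kernel, therefore, $\mathbb E\,k_2(t)\ge\frac t4(1-e^{-t/16})$. Summation by parts gives

$$(1-\gamma)n_2=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}\,\mathbb E\,k_2(t)\ge\tfrac14-o(1).$$

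The shortfall equals $2d(1-\gamma)n_2$, which proves the claim. □

At this kernel the system is an ordinary two-armed bandit, where standard algorithms have vanishing shortfall. The obstacle comes from the exact guarantee.

## 6 Conclusions

In a recurrent MDP with a fixed unknown kernel, the randomization of a stationary policy can be converted into learning. The conversion loses nothing in expectation under any kernel, and its rate in the horizon is nearly optimal. For recurrent $s$-rectangular polytopes with a common support, it captures asymptotically all the upside that robust optimality permits, provided the baseline's positive probabilities stay bounded away from zero.

Three questions remain open: whether the constants can be made polynomial in the size and hitting times of the model, whether the factor $\sqrt{\log H}$ is necessary, and what the best rate is when only the baseline is irreducible.
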